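\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\def\I{{\bf I}}
\def\J{{\bf J}}
\def\K{{\bf K}}
\def\R{{\bf R}}
\def\bb{{\bf b}}
\def\bc{{\bf c}}
\def\be{{\bf e}}
\def\bg{{\bf g}}
\def\bh{{\bf h}}
\def\bn{{\bf n}}
\def\bp{{\bf p}}
\def\br{{\bf r}}
\def\bu{{\bf u}}
\def\bv{{\bf v}}
\def\bl{\boldsymbol{\ell}}
\def\bom{\boldsymbol{\omega}}
\def\bga{\boldsymbol{\gamma}}
\def\bta{\boldsymbol{\tau}}
\def\Tr{{\rm T}}

\title{Minimum Time of Spacecraft Attitude Acquisition\\
on the Magnetic Equator from a Fast Tumble}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a circular orbit in the magnetic equator plane, magnetic coils exert no
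torque along the orbit normal, and the linearized attitude model is not
controllable. Momentum along the normal must be removed by the gravity gradient.
For a rigid spacecraft in a constant field, with three coils of any fixed
strength, we study the worst-case minimum time $T(H)$ needed to reach nadir
pointing from an angular momentum of size at most $H$. If the orbit rate is one
and the principal moments satisfy $J_1<J_2<J_3$, then
\[
T(H)\sim\frac{2\pi J_2}{9(J_2-J_1)(J_3-J_2)}\,H\log H \qquad (H\to\infty).
\]
The constant does not depend on the strength of the coils. If exactly two moments
are equal, $T(H)$ has order $H^2$. If all three are equal, it is infinite.
\end{abstract}

\section{Introduction}

Magnetic coils are often the only actuators available when a small spacecraft
has to recover from a tumble. Their torque is perpendicular to the Earth's field,
so the usual designs rely on the turning of the field along the orbit
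\cite{ag12,willis24}. On an inclined orbit, a large angular momentum can be
reduced in this way at a steady average rate. On the magnetic equator the field
does not turn.

Yang \cite{yang16} gave sufficient conditions for the controllability of the
linearized nadir pointing model on inclined orbits, and proved that this model is
uncontrollable on the magnetic equator. The same rank test was applied to a
spacecraft with drag panels in \cite{skg17}. Bhat's nonlinear theorem
\cite{bhat05} also uses a field of varying direction, and the detumbling
simulations of \cite{willis24} leave out inclinations below $20^\circ$. For the
equatorial orbit itself, the closest result known to us is due to Yevgenieva,
Zuyev, and Kalosha \cite{yzk24}. They showed that, under two restrictions on the
inertia, the nonlinear model is small-time locally controllable at nadir
pointing. Thus nonlinear terms can overcome the obstruction in \cite{yang16}.
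A local result does not say how much of the obstruction remains for large
motions. We know of no earlier estimate of the acquisition time on this orbit,
apart from the obvious linear lower bound given by the boundedness of the torque.

The gravity gradient has long been used to unload momentum wheels \cite{tong98},
but there the wheels hold the body at a favorable attitude. A body without wheels
must spin if its momentum is large. The gravity gradient torque along the orbit
normal then averages to zero in the classical theory of fast rotation
\cite{chernousko63,hb71}. The question is how far a bounded control can defeat
this averaging.

We answer this question for large momentum $H$ and fixed coil strength. A body
with three distinct moments needs time $(C_*+o(1))H\log H$, where $C_*$ is an
explicit function of the inertia alone. An asymptotically optimal maneuver first
spins the body up. It then switches the flips of the intermediate axis on and off
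twice per orbit. A body with exactly two equal moments has no such flips and
needs time of order $H^2$.

The proofs use several known ideas. Identity (\ref{lax}) below underlies the
integrability of a rigid body in a quadratic potential, which goes back to
Clebsch and de Brun; see \cite{bogo84}. We use it to average the torque for all
controls at once, with no nonresonance assumption. The logarithmic growth of the
flip period near the separatrix follows from the classical solution of Euler's
equations \cite{ll76}. The flips are stopped by a shooting argument in the spirit
of Wa\.zewski \cite{waz47}. The last, bounded part of the maneuver uses the
recurrence method of \cite{bonnard81,lwf94,bhat05}.

Section 2 describes the model and derives some identities. Section 3 proves the
lower bounds. Section 4 constructs maneuvers that attain them and states the main
theorem. Section 5 contains the conclusions.

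\section{The nonlinear model}

We choose the unit of time so that the orbit rate is one, and we work in an
inertial frame. The orbit normal is $\bn=\be_3$, and the local vertical is
$\br(t)=[\cos t,\sin t,0]^{\Tr}$. Let $\J={\rm diag}(J_1,J_2,J_3)$ with
$0<J_1\le J_2\le J_3$, and put
\[
a_j=\frac1{J_j},\qquad D=\frac{(J_2-J_1)(J_3-J_2)}{J_2}.
\]
The columns $\bc_1,\bc_2,\bc_3$ of the attitude matrix $\R\in SO(3)$ are the
principal axes. Let $\K=\R\J\R^{\Tr}$, let $\bh$ be the angular momentum, and let
$\bom=\K^{-1}\bh$. Writing $\bom^\times$ for the cross product matrix, we have
\begin{equation}
\dot\R=\bom^\times\R,\qquad \dot\bh=\bta:=3\,\br\times\K\br+\bu .
\label{model}
\end{equation}
On the magnetic equator the field $\bb$ is a constant multiple of $\bn$. If the
dipole ${\bf m}$ ranges over a ball, the admissible torques
$\bu={\bf m}\times\bb$ are the measurable functions with
\begin{equation}
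\bu\cdot\bn=0,\qquad |\bu|\le M,
\label{adm}
\end{equation}
where $M>0$ is fixed. This is the model of \cite{yzk24}, and its linearization is
the equatorial model of \cite{yang16}.

We use the notation
\begin{gather*}
G=|\bh|,\qquad L=\log G,\qquad \bl=\bh/G,\qquad s=\bh\cdot\bn,\qquad S=1-s^2/G^2,\\
\bga=\R^{\Tr}\bl,\qquad e=\textstyle\sum_j a_j\gamma_j^2,\qquad
f_j=1-\gamma_j^2,\qquad f=f_2 .
\end{gather*}
The subscript $\perp$ denotes projection on the orbit plane. When
$\bh_\perp\ne0$, let $\sigma$ be its polar angle, and put $\chi=\sigma-t$ and
$\bv=\bn\times\bh_\perp/|\bh_\perp|$. Then $\dot\sigma=\bv\cdot\bta/(G\sqrt S)$.

All estimates are for large $G$ and are uniform in the state and the control. The
positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, depend
only on $\J$, $M$, and parameters declared to be fixed. Since $\bta$ is bounded,
\begin{equation}
\dot G=O(1),\quad \dot\bl=O(1/G),\quad
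\dot\bga=G\,\bga\times\J^{-1}\bga+O(1/G),\quad \dot e=O(1/G).
\label{slow}
\end{equation}
A time interval is called \emph{short} if its length is at most $10$. In
estimates on a short interval, $G$ and $L$ may be evaluated at any of its points.
A subscript $0$ on a state variable denotes its value at the start of the
interval, and $\Delta$ denotes the increment. A \emph{weight} is a Lipschitz
function $w(t)$ with $|w|+|\dot w|=O(1)$.

The first identity that we need is
\begin{equation}
(\det\J)\,\frac{d}{dt}\K^{-1}=-[\bh^\times,\K].
\label{lax}
\end{equation}
Indeed, $\frac{d}{dt}\K^{-1}=[\bom^\times,\K^{-1}]$. In principal axes both sides
of (\ref{lax}) are symmetric with zero diagonal, both have the $(1,2)$ entry
$J_3\omega_3(J_2-J_1)$, and the other entries follow cyclically. Because
$\br\cdot[\bh^\times,\K]\br=-2\bh\cdot(\br\times\K\br)$, we obtain
\begin{equation}
\frac{d}{dt}\left(G^2-3(\det\J)\,\br\cdot\K^{-1}\br\right)=2\bu\cdot\bh+O(1).
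\label{G2}
\end{equation}

Next, $G^2(e-a_j)=\bh\cdot\bom-a_jG^2$ has the derivative
$2\bta\cdot(\bom-a_j\bh)$. Let $d_j=a_j\prod_{k\ne j}(J_j-J_k)$. Expansion in
principal axes gives
\[
(\br\times\K\br)\cdot(\bom-a_j\bh)=-d_j(\br\cdot\bc_j)(\br\cdot\dot\bc_j).
\]
We therefore define
$E_j=G^2(e-a_j)+3d_j[(\br\cdot\bc_j)^2-(\br\cdot\bl)^2]$. The matrix
$\bc_j\bc_j^{\Tr}-\bl\bl^{\Tr}$ has norm $\sqrt{f_j}$, so
\begin{equation}
E_j=G^2(e-a_j)+O(\sqrt{f_j}),\qquad
\dot E_j=2\bu\cdot(\bom-a_j\bh)+O(\sqrt{f_j}+1/G).
\label{Ej}
\end{equation}

When $J_1<J_2<J_3$, we also put $E=E_2$, $\delta=e-a_2$, and
\begin{gather*}
\alpha=\sqrt{a_1-a_2},\qquad \beta=\sqrt{a_2-a_3},\qquad A=\sqrt{a_1-a_3},
\qquad\lambda=\alpha\beta,\\
x=\frac{A}{2\lambda}(\alpha\gamma_1-\beta\gamma_3),\qquad
y=\frac{A}{2\lambda}(\alpha\gamma_1+\beta\gamma_3),\qquad F=x^2+y^2 .
\end{gather*}
Since $\delta=\alpha^2\gamma_1^2-\beta^2\gamma_3^2$, we have
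\begin{equation}
xy=\frac{A^2}{4\lambda^2}\,\delta,\qquad f=F+O(|\delta|),\qquad f\asymp F .
\label{xy}
\end{equation}
The equation for $\bga$ in (\ref{slow}) becomes
\begin{equation}
\dot x=\lambda G\gamma_2x+O(1/G),\quad
\dot y=-\lambda G\gamma_2y+O(1/G),\quad
\dot\gamma_2=\lambda G(y^2-x^2)+O(1/G).
\label{hyp}
\end{equation}
The set $\delta=0$ is the separatrix of the free body. Near it, $f$ is small
except during the flips of the intermediate axis.

\section{The proof of the lower bounds}

Fix a nadir pointing motion, that is, a motion with $\bom=\bn$ whose principal
axes lie along $\br,\dot\br,\bn$ in a prescribed order and orientation.

\begin{definition}
The acquisition time of a state is the infimum of the times in which a control
satisfying (\ref{adm}) steers it exactly to the nadir pointing motion. We denote
by $T(H)\in[0,\infty]$ the supremum of the acquisition times of the states with
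$|\bh|\le H$.
\end{definition}

By rotational symmetry, $T(H)$ does not depend on the initial time. If
$J_1=J_2=J_3$, then $\dot s=0$, and $T(H)=\infty$. In the other cases we estimate
the change of $s$ over half an orbit. The two lemmas of this section use only the
bound $|\bu|\le M$.

\begin{lemma}\label{impulse}
On each short interval there is a constant $\kappa=O(1)$ such that
\begin{equation}
\int3\,\br\times\K\br\,dt
=\int\Big(\kappa+\frac92Df\Big)(\bl_0\cdot\br)\,\br\times\bl_0\,dt+O(1/G).
\label{imp}
\end{equation}
\end{lemma}

\begin{proof}
The operator ${\cal A}=[\bl^\times,\,\cdot\,]$ on symmetric matrices is
skew-adjoint, with eigenvalues $0,0,\pm i,\pm2i$. Its kernel is spanned by $\I$
and $\bl\bl^{\Tr}$. Put $J_\ell=\bl\cdot\K\bl$. The orthogonal projection of $\K$
on the kernel is
\[
\bar\K=\tfrac14({\cal A}^2+1)({\cal A}^2+4)\K
=\tfrac12({\rm tr}\,\J-J_\ell)\I+\tfrac12(3J_\ell-{\rm tr}\,\J)\bl\bl^{\Tr}.
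\]
By (\ref{lax}),
\[
\K-\bar\K=\frac{\det\J}{4G}({\cal A}^3+5{\cal A})\frac{d}{dt}\K^{-1}.
\]
Integration by parts and (\ref{slow}) give
$\int\br\times(\K-\bar\K)\br\,dt=O(1/G)$. Expanding
$\sum_j\gamma_j^2(J_j-J_1)(J_j-J_3)/J_j=-D\gamma_2^2$ gives
\[
J_\ell=J_1+J_3-J_1J_3e-D+Df .
\]
It remains to replace $e$ and $\bl$ by $e_0$ and $\bl_0$, at a cost of $O(1/G)$.
\end{proof}

Take the component of (\ref{imp}) along $\bn$. For an admissible control on an
interval of length $\pi+O(1/G)$, the term with $\kappa$ integrates to $O(1/G)$,
and
\begin{equation}
\Delta s=\frac94DS_0\int f(t)\sin2(\sigma_0-t)\,dt+O(1/G).
\label{ds}
\end{equation}
Here $\sigma_0$ is arbitrary if $S_0=0$.

Consider first the special case of two equal moments. Then $D=0$ and
$\Delta s=O(1/G)$. A maneuver from $\bh=H\bn$ must take $s$ from $H$ to $H/2$,
and $G\ge H/2$ until it has done so. Therefore
\begin{equation}
T(H)\ge cH^2\qquad\mbox{if }D=0.
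\label{low2}
\end{equation}

Now let $J_1<J_2<J_3$. We show that the local average of $f$ can vary by at most
about $2/L$ during half an orbit. The lower estimates in the lemma will be used
in Section 4.

\begin{lemma}\label{flip}
Let $I$ be a short interval and let $w$ be a weight.
\begin{itemize}
\item[(a)] If $w\ge0$ and $|\delta|\le2L^2/G$ on $I$, then
$\int_Iwf\le\frac2L\int_Iw+o(1/L)$. If also $|\delta|\ge1/(GL^3)$ on $I$, then
$\int_Iwf=\frac2L\int_Iw+o(1/L)$.
\item[(b)] Fix $c_0>0$. If $|E|\ge c_0$ on $I$, $|I|\ge G^{-1/2}$, and
$\delta_*=\min_I|\delta|$, then
\[
\int_If\ge\frac{c\,|I|}{\min\{L,\ 1+|\log\delta_*|\}} .
\]
\item[(c)] If $|\delta_0|\ge L^2/G$, there is a constant $\bar f\in[0,1]$,
independent of $w$, such that $\int_Iwf=\bar f\int_Iw+O(L^{-2})$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\rho$ be $G_0^{-1}$ or $G_0^{-2}$. Put $X=\sqrt{x^2+\rho^2}$,
$Y=\sqrt{y^2+\rho^2}$, and
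\[
q=\frac12\log\frac XY,\qquad \Lambda=-\log(XY),\qquad
Q=\frac12\Big(\frac{x^2}{X^2}+\frac{y^2}{Y^2}\Big)\le1 .
\]
We have $q=O(L)$ and
\[
q(x^2-y^2)=\tfrac12\Lambda F+x^2\log X+y^2\log Y=\tfrac12\Lambda F+O(\sqrt F).
\]
Equations (\ref{hyp}) therefore give
\begin{equation}
\frac1{\lambda G}\frac{d}{dt}(q\gamma_2)
=Q\gamma_2^2-\frac12\Lambda F+O(\sqrt F)
+O\Big(\frac{X^{-1}+Y^{-1}+L}{G^2}\Big).
\label{virial}
\end{equation}
The integral of the left side against a weight is $O(L/G)$.

For the inequality in (a), take $\rho=G_0^{-1}$. The last term of (\ref{virial})
is $O(1/G)$. By (\ref{xy}), $XY=O(L^2/G)$, so $\Lambda\ge(1-o(1))L$. Using
$\sqrt F\le L^{1/2}F+L^{-1/2}$, we obtain
$(1-o(1))\frac L2\int wF\le\int w+o(1)$. This suffices, since $f=F+O(L^2/G)$.

Suppose next that $|E|\ge c_0$, and take $\rho=G_0^{-2}$. By (\ref{Ej}) and
(\ref{xy}),
\[
c_0\le C\sqrt F\,\big(1+G^2\min\{|x|,|y|\}\big).
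\]
Hence $\rho/X$ and $\rho/Y$ are $O(\sqrt F)$, and $Q=1+O(F)$. Integrating
(\ref{virial}) gives
\begin{equation}
\int w\le\frac12\int w\Lambda F+C\int w\sqrt F+O(L/G)\qquad(w\ge0).
\label{virial2}
\end{equation}
Here $\Lambda\le\min\{4L,\log(1/|\delta|)\}+O(1)$. For (b), take $w=1$ and use
$C\sqrt F\le\frac12+\frac12C^2F$. For the equality in (a), note that
$|\delta|\ge1/(GL^3)$ implies $|E|\ge1$ and $\Lambda\le(1+o(1))L$, and use
$\sqrt F\le L^{1/2}F+L^{-1/2}$ in (\ref{virial2}).

For (c), assume $\delta>0$. The other case follows by exchanging the indices $1$
and $3$, and $\alpha$ and $\beta$. Put
$k^2=1-\delta/\alpha^2=\gamma_2^2+(A\gamma_3/\alpha)^2$. If $k_0^2\le L^2/G$, take
$\bar f=1$. Otherwise $\delta$ and $k^2$ are constant on $I$ up to factors
$1+O(L^{-2})$. Write $\gamma_2=k\sin\psi$ and $A\gamma_3/\alpha=k\cos\psi$. The
sign of $\gamma_1$ is constant, and (\ref{slow}) gives
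\[
\dot\psi=GA\alpha\gamma_1+O\Big(\frac1{Gk}\Big)=\pm G_0V(\psi)\big(1+O(L^{-2})\big),
\qquad V(\psi)=\sqrt{A^2\delta_0+\lambda^2k_0^2\cos^2\psi}.
\]
Choose $\bar f$ so that $(1-k_0^2\sin^2\psi-\bar f)/V(\psi)$ has a periodic
primitive $U$, with $U(0)=0$. Then $|U|\le\int_0^{2\pi}d\psi/V=O(L)$, and
\[
f-\bar f=\pm G_0^{-1}\frac{d}{dt}U(\psi)+O(L^{-2}).
\]
Integration by parts proves (c).
\end{proof}

If $|\delta_0|\ge L^2/G$, the integral in (\ref{ds}) is $O(L^{-2})$ by (c).
Otherwise we apply (a) to the positive and negative parts of
$\sin2(\sigma_0-t)$, each of which has integral one. Since $f\ge0$, every
admissible control on every half orbit satisfies
\begin{equation}
|\Delta s|\le\frac{\frac92DS_0+o(1)}{L}.
\label{rate}
\end{equation}
A maneuver from $\bh=H\bn$ must take $s$ from $H$ to $H/\log H$. Until it has done
so, $G\ge s$ gives $L\ge(1-o(1))\log H$. We sum (\ref{rate}) over the complete
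half orbits; the last incomplete one changes $s$ by $O(1)$. The result is
\begin{equation}
T(H)\ge(1-o(1))\frac{2\pi}{9D}H\log H\qquad\mbox{if }D>0.
\label{low1}
\end{equation}

\section{The proof of the upper bounds}

Assume from now on that $J_1<J_3$. Bounded momenta are handled by the following
theorem; see \cite{bonnard81,lwf94} and \cite[Chapter 4]{jur97}.

\begin{theorem}\label{recur}
An analytic control-affine system on a connected manifold is controllable if the
recurrent points of its drift are dense, its vector fields generate a Lie algebra
of full rank at every point, and its control set is a neighborhood of zero.
\end{theorem}

\begin{lemma}\label{finite}
$T(H)$ is finite for every $H$.
\end{lemma}

\begin{proof}
In the orbit frame $\br$ is constant, the target is a point, and (\ref{model})
reads
\[
\dot\R=(\K^{-1}\bh-\bn)^\times\R,\qquad
\dot\bh=-\bn\times\bh+3\,\br\times\K\br+\bu .
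\]
The drift is Hamiltonian, with the proper Hamiltonian
$\frac12\bh\cdot\K^{-1}\bh-s+\frac32\br\cdot\K\br$. By Poincar\'e's theorem its
recurrent points are dense.

The Lie algebra contains $\partial/\partial h_1$ and $\partial/\partial h_2$.
Bracketing them with the drift shows that it contains the two fields
$\dot\R=(\K^{-1}\be_i)^\times\R$, $\dot\bh=0$, $i=1,2$. On $SO(3)$ these span the
kernel of the one-form $\varpi$ that assigns $\J\R^{\Tr}\bn\cdot\bom_b$ to a body
angular velocity $\bom_b$. Since $\bn\cdot\K\bn>0$, this kernel is a connection
for the circle bundle $\R\mapsto\R^{\Tr}\bn\in S^2$. Every orbit of the two fields
therefore meets the fiber over $\be_1$. There
$d\varpi(\be_2,\be_3)=J_2+J_3-J_1>0$. Thus all these orbits are open, and each
equals $SO(3)$.

It follows that every orbit of the full family of fields contains a level set of
$s$. The drift is transverse to this level set somewhere, because
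$\dot s=3\bn\cdot(\br\times\K\br)$ is not zero for all attitudes. So the orbits
have dimension six. For analytic fields, the rank of the Lie algebra equals the
dimension of the orbit \cite[Chapter 2]{jur97}, and Theorem \ref{recur} applies.

By the rank condition, the states that reach the target within time one contain
a nonempty open set \cite[Chapter 3]{jur97}. Every state can be steered into this
open set, and the same control works for nearby states. Compactness gives a
uniform time bound.
\end{proof}

\begin{lemma}\label{perp}
If $\bu$ is constant during half an orbit, then at its end
$|\bh_\perp|=|\bh_{0\perp}+\pi\bu|+o(1)$.
\end{lemma}

\begin{proof}
If $D>0$, parts (a) and (c) of Lemma \ref{flip} let us replace $f$ in (\ref{imp})
by a constant, with error $o(1)$. If $D=0$, this term is absent. Since
$\int(\bl_0\cdot\br)\br\,dt=\frac\pi2\bl_{0\perp}$, the gravity impulse is
$\kappa'\bn\times\bh_{0\perp}+o(1)$ with $\kappa'=O(1/G)$. Thus
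$\bh_\perp=(\I+\kappa'\bn^\times)(\bh_{0\perp}+\pi\bu)+o(1)$. The matrix here
multiplies lengths in the orbit plane by $1+O(G^{-2})$.
\end{proof}

Fix $0<\varepsilon\le1/10$, let $H$ be large, and start with $G\le H$. Our aim is
to reach $G\le3\varepsilon H$. By (\ref{ds}) and (\ref{rate}), $s$ changes by
$o(H)$ during any time $o(H\log H)$ in which $G\ge\varepsilon H$. If
$|s|\le\varepsilon H$ and $G=O(H)$, we can therefore reach the aim in time $O(H)$
by lowering $|\bh_\perp|$ with Lemma \ref{perp}. We do this as soon as
$|s|\le\varepsilon H$, so we may assume below that $|s|>\varepsilon H$.

We begin by raising $|\bh_\perp|$ until $G=H/\varepsilon$. This takes time $O(H)$
by Lemma \ref{perp}. The controls that follow will keep
$H/(2\varepsilon)\le G\le2H/\varepsilon$ and $|s|\le2H$, so that
\begin{equation}
G\asymp H,\qquad S\ge1-16\varepsilon^2,\qquad |\bl\cdot\bn|\ge\varepsilon^2/2 .
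\label{region}
\end{equation}
In particular, $\dot\bv=O(1/G)$ and $\dot\chi=-1+O(1/G)$. We call a control
\emph{lateral} if it is parallel to $\bv$. Such a control satisfies
$\bu\cdot\bh=0$.

\subsection*{Two equal moments}

Let $\bc$ be the symmetry axis, oriented so that $\bc\cdot\bl\ge0$ at the end of
the spin-up. Write $\K=a^{-1}\I+d\,\bc\bc^{\Tr}$ with $d\ne0$. Then
$\dot\bc=a\,\bh\times\bc$ and $\bta=3d(\br\cdot\bc)\,\br\times\bc+\bu$. We use the
lateral feedback
\[
\bu=\frac M2(\varsigma\sin2\chi+\bc\cdot\bv)\,\bv,\qquad
\varsigma=-{\rm sign}(d)\,{\rm sign}(s).
\]
Differentiation shows that $\frac a2G^2+\frac32d(\br\cdot\bc)^2-s$ is constant.
Hence $G$ changes by $O(1/G)$ on a short interval, and by $O(1)$ in total as long
as $|s|\le2H$.

The complex number $\xi=\bc\cdot\bv+i\,\bc\cdot(\bl\times\bv)$ satisfies
$|\xi|^2=1-(\bc\cdot\bl)^2$ and $\dot\xi=iaG\xi+O(1/G)$. For a weight $w$ on a
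short interval, integration by parts gives
\begin{equation}
\Big|\int w\xi\Big|+\Big|\int w\xi^2\Big|=O\big(G^{-1}\max|\xi|+G^{-2}\big).
\label{osc}
\end{equation}
Since $\frac{d}{dt}(\bh\cdot\bc)=\bu\cdot\bc$, it follows that
\[
\Delta(\bc\cdot\bl)=\frac M{4G}\int|\xi|^2dt+O(G^{-2}).
\]
For any fixed $\eta>0$, therefore, $|\xi|\le\eta$ holds after a time $O(H)$ and
continues to hold. In the next estimates $H\ge1/\eta$, and the implied constants
do not depend on $\eta$.

Consider a cycle in which $\chi$ decreases by $\pi$, starting at a zero of
$\cos2\chi$. Up to terms covered by (\ref{osc}), $\bc\bc^{\Tr}$ equals
$(1-\frac32|\xi|^2)\bl\bl^{\Tr}+\frac12|\xi|^2\I$. From
$\dot s=3d(\br\cdot\bc)(\dot\br\cdot\bc)$ we obtain
\[
\Delta s=\frac{3d}2\int W\sin2\chi\,dt+O(\eta/G),\qquad
W=\Big(1-\frac32|\xi|^2\Big)S .
\]
The gravity torque is $3d(\br\cdot\bl)\,\br\times\bl+O(\eta)$, and
$\frac{d}{dt}|\xi|^2=O(\eta/G)$. With $\kappa_1=-3d\,\bl_0\cdot\bn$, this gives
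\[
G_0\dot W=\kappa_1S_0\sin2\chi+O(\eta),\qquad
G_0\dot\sigma=\frac{\varsigma M}{2\sqrt{S_0}}\sin2\chi+\kappa_1\cos^2\chi+O(\eta).
\]
Substitute $\sin2\chi=\frac12\frac{d}{dt}\cos2\chi+\dot\sigma\sin2\chi$ and
integrate the first term by parts. The boundary terms vanish. Both
$\sin2\chi\cos2\chi$ and $\sin2\chi\cos^2\chi$ have time integral $O(1/G)$. Hence
\[
\Delta s=\frac{3\pi d\,\varsigma M\sqrt{S_0}}{8G_0}+O(\eta/G).
\]
For small $\eta$, each cycle lowers $|s|$ by at least $c/H$. We conclude that
$T(H)\le CH^2+T(3\varepsilon H)$ for large $H$. Iteration and Lemma \ref{finite}
give
\begin{equation}
T(H)=O(H^2)\qquad\mbox{if exactly two moments are equal.}
\label{up2}
\end{equation}

\subsection*{Three distinct moments}

By (\ref{G2}), lateral controls change $G$ by only $O(\log H)$ in time
$O(H\log H)$. We use them to steer $E$. Let $\bp=\K^{-1}\bl-e\bl$. This vector is
perpendicular to $\bl$; let $p_1,p_2$ be its components along $\bv$ and
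$\bl\times\bv$. From (\ref{model}), $\dot\bp=G\K^{-1}(\bl\times\bp)+O(1/G)$. If
$\kappa_{ij}$ are the entries of $\K^{-1}$ in these two directions, then
\begin{equation}
\dot p_1=G(\kappa_{12}p_1-\kappa_{11}p_2)+O(1/G),\qquad
\dot p_2=G(\kappa_{22}p_1-\kappa_{12}p_2)+O(1/G).
\label{p}
\end{equation}
Thus $\frac{d}{dt}(p_1p_2)=G(\kappa_{22}p_1^2-\kappa_{11}p_2^2)+O(1/G)$, where
$a_3\le\kappa_{ii}\le a_1$. On short intervals this implies
$\int p_1^2\ge c\int|\bp|^2-O(1/G)$. Moreover,
\[
|\bp|^2=\sum_{j<k}(a_j-a_k)^2\gamma_j^2\gamma_k^2 ,
\]
so $|\bp|^2\ge cf$ whenever $e$ stays a fixed distance from $a_1$ and $a_3$. In
that region, by (\ref{Ej}), the two admissible feedbacks
$\bu_\pm=\pm MJ_1p_1\bv$ give
\begin{equation}
\pm\dot E=2MJ_1Gp_1^2+O(1),\qquad \pm\Delta E\ge cG\int f\,dt-O(1)
\label{steer}
\end{equation}
on short intervals.

A \emph{crossing} is a time at which $\gamma_2=0$. It is the midpoint of a flip.
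Consider a short interval on which $\delta=O(1/G)$. In the band
$|\gamma_2|\le1/2$, (\ref{xy}) and (\ref{hyp}) show that $\gamma_2$ moves
monotonically with speed $\asymp G$. So crossings are transversal, alternate in
direction, and are at least $c/G$ apart. At a downward crossing $(x,y)$ is close
to $(\pm1,0)$, and at an upward crossing it is close to $(0,\pm1)$. We call these
four points the \emph{gates}. If the interval contains $N$ crossings, then
\begin{equation}
c\,(N-2)/G\le\int f\,dt\le C\,(N+1)/G .
\label{count}
\end{equation}
The passages through the band give the lower bound, and contribute $O((N+1)/G)$
to the integral. Outside the band, the upper bound follows by integrating
\begin{equation}
\frac{d}{dt}(x^2-y^2)=2\lambda G\gamma_2F+O(1/G)
\label{mono}
\end{equation}
over each interval on which $\gamma_2$ keeps its sign.

Put $E_*=H/(\log H)^2$. If $|E|=E_*+O(1)$, then $|\delta|\asymp1/(GL^2)$, and the
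equality in Lemma \ref{flip}(a) applies. This persists on a short interval if we
\emph{coast}, that is, set $\bu=0$. The next two lemmas start and stop the flips.

\begin{lemma}\label{start}
Each of the following can be done by a lateral control in time $O(1/L)$:
\begin{itemize}
\item[(a)] starting at a crossing with $|E|\le E_*$, reach $|E|=E_*$;
\item[(b)] starting with $E=\pm E_*+O(1)$, reach $E=\mp E_*$.
\end{itemize}
\end{lemma}

\begin{proof}
At a crossing $|\bp|$ is bounded below, and it remains so for a time $c/G$. If
$|p_1|$ were below a sufficiently small constant throughout this time, (\ref{p})
would make $p_1$ move monotonically with speed $\asymp G$, a contradiction. Since
$\dot p_1=O(G)$, the integral of $p_1^2$ over the time $1/G$ after a crossing is
at least $c/G$. By (\ref{steer}), there is thus a constant $c_0>0$ such that
$\bu_\pm$ raises $\pm E$ by at least $4c_0$ in this time.

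By (\ref{steer}) and Lemma \ref{flip}(b), $\bu_\pm$ raises $\pm E$ by at least
$cG^{1/2}/L$ on every interval of length $G^{-1/2}$ on which $|E|\ge c_0$. Within
such an interval, $\pm E$ can fall by only $O(G^{-1/2})$. So, once
$\pm E\ge3c_0/2$, it stays above $c_0$ and grows with average speed at least
$cG/L$. Since $E_*L/G=O(1/L)$, we obtain (a) by choosing the sign so that
$\pm E\ge0$ at the crossing.

For (b), let $E>0$; the other case is symmetric. Apply $\bu_-$ until $E=2c_0$,
which takes time $O(1/L)$, and then coast. By Lemma \ref{flip}(b) and
(\ref{count}), a crossing occurs within time $G^{-1/2}$, with $E=2c_0+o(1)$. From
that crossing apply $\bu_-$ again. After time $1/G$ we have $E\le-3c_0/2$, and the
previous paragraph applies.
\end{proof}

\begin{lemma}\label{stop}
Let $|E(t_0)|=E_*+O(1)$ and $t_1=t_0+\pi/2$. There is a lateral control for which
$\int_{t_0}^{t_1}f\,dt=o(1/L)$, the time $t_1$ is a crossing, and $E(t_1)=O(1)$.
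\end{lemma}

\begin{proof}
Let $\phi(t)\bv$ be the control that reverses the sign of $E$ as in Lemma
\ref{start}(b), ending at $t'=t_0+O(1/L)$. Regard $\phi$ as a function of time,
extended by zero after $t'$. Consider the trajectories with
$\bu=\theta\phi(t)\bv$, $0\le\theta\le1$, where $\bv$ is evaluated along each
trajectory. They depend continuously on $\theta$, and $\delta=O(1/G)$ on all of
them.

For $\theta=0$, the point $(x,y)$ stays in one open quadrant, by (\ref{Ej}) and
(\ref{xy}). For $\theta=1$ and $t\ge t'$, the product $xy$ has the opposite sign,
so $(x,y)$ stays in an adjacent quadrant. Adjacent quadrants have only one gate in
common. By Lemma \ref{flip}(b) and (\ref{count}), the trajectory with $\theta=1$
has two consecutive crossings in $[t',t'+G^{-1/2}]$. They use both gates of its
quadrant. One of them is therefore at a gate that the trajectory with $\theta=0$
never uses on $[t_0,t_1]$. Let this be the $N$th crossing counted from $t_0$.
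Lemma \ref{flip}(a) and (\ref{count}), applied on $[t_0,t'+G^{-1/2}]$, give
$N=o(G/L)$.

Let $\Theta$ be the set of $\theta$ for which the $N$th crossing occurs strictly
before $t_1$. By transversality, $\Theta$ is open in $[0,1]$ and the gate of this
crossing is locally constant on $\Theta$. The component of $\Theta$ containing $1$
thus does not contain $0$, and it has an endpoint $\theta_*\notin\Theta$. Since
crossings are at least $c/G$ apart, passage to the limit shows that the trajectory
with $\theta=\theta_*$ has at least $N$ crossings in $[t_0,t_1]$. Its $N$th
crossing is therefore exactly $t_1$.

For this trajectory (\ref{count}) gives $\int f=o(1/L)$. By Lemma \ref{flip}(b),
$|E|<1$ somewhere on $[t',t_1]$. The control is zero on this interval, so
$E(t_1)=O(1)$.
\end{proof}

We still have to reach the level $|E|=E_*$ for the first time.

\begin{lemma}\label{prepare}
After the spin-up to $G=H/\varepsilon$, the level $|E|=E_*$ can be reached in time
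$o(H\log H)$, while $G$ changes by at most $2H$.
\end{lemma}

\begin{proof}
We use two facts. The function $\br\cdot\bl=\sqrt S\cos\chi$ vanishes on every
interval of length $4$. Also, the component of $\br\times\K\br$ perpendicular to
$\bc_j$ is $O(|\br\cdot\bc_j|)$, as one sees in principal axes.

\emph{Case 1: $|E|<E_*$.} By Lemma \ref{start}(a), it suffices to produce a
crossing in bounded time; we stop earlier if $|E|$ reaches $E_*$. Let
$\gamma_2>0$. (For $\gamma_2<0$, use $y$ in place of $x$.) Put
$\bg=\alpha\bc_1-\beta\bc_3$ and $z=\bg\cdot\bh$, which is a constant multiple of
$Gx$. Euler's equations give
\[
\dot z=\lambda G\gamma_2z+\bg\cdot\bta .
\]
Coast for a time between $1$ and $5$, until a time $t_0$ with $\br\cdot\bl=0$.
Then apply $\bu=\pm M\bg_\perp/|\bg|$ for one unit of time, with the sign chosen so
that $\pm z(t_0)\ge0$.

Suppose that no crossing occurs. By (\ref{count}), $F=O(1/G)$ at some time in each
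of $[t_0-1,t_0]$ and $[t_0+\frac12,t_0+1]$. By (\ref{mono}) and
$F\le|x^2-y^2|+2|xy|$, the same holds between these times. On
$[t_0,t_0+H^{-1/4}]$ we thus have $\bc_2=\bl+o(1)$ and $\br\cdot\bc_2=o(1)$. Since
$\bg\cdot\bc_2=0$, (\ref{region}) gives $|\bg_\perp|\ge c$, and so
$\pm\bg\cdot\bta\ge c$. The equation for $z$ now gives
$|z|\ge cH^{-1}\exp(cH^{3/4})$ at the end of this interval. This contradicts
$z=O(H)$.

\emph{Case 2: $|E|>E_*$.} We first move $e$ to a fixed small distance $\eta$ from
$a_1$ and $a_3$. Suppose that $|e-a_j|<\eta$, where $j=1$ or $3$, and let $k,l$ be
the other indices. Define
\[
\zeta({\bf y})=|a_k-a_j|^{1/2}\,\bc_k\cdot{\bf y}
+i\,|a_l-a_j|^{1/2}\,\bc_l\cdot{\bf y},\qquad Z=\zeta(\bh).
\]
Then $|Z|^2=G^2|e-a_j|\asymp G^2f_j$. Euler's equations give
$\dot Z=i\Omega Z+\zeta(\bta)$, where $\Omega$ is a real constant times
$\bc_j\cdot\bh$. For small $\eta$, (\ref{region}) gives
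$|\bc_j\cdot\bn|\ge\varepsilon^2/4$. Hence $\zeta$ is invertible on the orbit
plane, and $\zeta(\bu)$ can take any value of modulus at most some $\mu>0$ that is
independent of $\eta$.

To obtain $|Z|\ge H^{-1/2}$, coast until $\br\cdot\bl=0$, and then set
$\zeta(\bu)=\mu\exp(i\Phi)$, where $\dot\Phi=\Omega$, for time $H^{-1/4}$. If $|Z|$
stayed below $H^{-1/2}$, we would have $\br\cdot\bc_j=o(1)$ and
$\frac{d}{dt}(\exp(-i\Phi)Z)=\mu+o(1)$ during this time, which is impossible. As
soon as $|Z|\ge H^{-1/2}$, set $\zeta(\bu)=\mu Z/|Z|$. While $|Z|\ge H^{-1/2}/2$,
(\ref{Ej}) gives
\[
|E_j|=(1+o(1))|Z|^2,\qquad
\frac{d}{dt}|E_j|=2\mu|Z|+O\Big(\frac{1+|Z|}G\Big)\ge\mu\sqrt{|E_j|}.
\]
So this condition on $|Z|$ persists, and $|e-a_j|$ reaches $\eta$ within time
$C\sqrt\eta\,H$, with $C$ independent of $\eta$. We fix $\eta$ so small that $G$
changes by at most $H$ in this time, and that $a_3+2\eta<a_2<a_1-2\eta$.

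Now apply the feedback $\bu_\pm$ that lowers $|E|$, until $|E|=E_*$. By
(\ref{G2}), (\ref{Ej}), (\ref{steer}), and Lemma \ref{flip}(b), $|\delta|$ falls in
each unit of time by at least $c/(G\log L)$ while $|\delta|\ge1/L$, and by at least
$c/(GL)$ afterwards. In particular, $e$ stays at least $\eta/2$ away from $a_1$ and
$a_3$, as (\ref{steer}) requires. The time used is $O(H\log L)$.
\end{proof}

We can now assemble the maneuver. After Lemma \ref{prepare} we have
$|s|\le(1+o(1))H$. Coast until a time $t_0$ at which, modulo $\pi$, $\chi=\pi/2$ if
$s>0$, or $\chi=0$ if $s<0$. Then
\[
{\rm sign}(s)\sin2(\sigma_0-t)=\sin2(t-t_0).
\]
Apply Lemma \ref{stop} on $[t_0,t_0+\pi/2]$. Next use Lemma \ref{start}(a) to return
to $|E|=E_*$ in time $O(1/L)$. Finally, coast until $\chi$ has decreased by $\pi$.
This cycle lasts $\pi+O(1/G)$ and ends with $|E|=E_*+O(1)$, so it can be repeated.

The integral of $f$ over the first two stages is $o(1/L)$, by Lemmas \ref{stop}
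and \ref{flip}(a). In the third stage the equality in Lemma \ref{flip}(a) applies.
Equation (\ref{ds}) gives
\[
\Delta|s|=\frac94DS_0\cdot\frac2L\int_{\pi/2}^{\pi}\sin2t\,dt+o(1/L)
=-\frac{\frac92DS_0+o(1)}{L}.
\]
Thus the cycle attains (\ref{rate}). All the other stages of the maneuver take
time $o(H\log H)$. In view of (\ref{region}), there is $H_0=H_0(\varepsilon)$ such
that
\[
T(H)\le\frac{1}{1-17\varepsilon^2}\,\frac{2\pi}{9D}H\log H+T(3\varepsilon H)
\qquad(H\ge H_0).
\]
Iteration gives
\begin{equation}
T(H)\le\frac{1}{(1-17\varepsilon^2)(1-3\varepsilon)}\,\frac{2\pi}{9D}H\log H+T(H_0).
\label{up1}
\end{equation}
Here $T(H_0)$ is finite by Lemma \ref{finite}, and $\varepsilon$ is arbitrarily
small. Together, (\ref{low2}), (\ref{low1}), (\ref{up2}), and (\ref{up1}) prove the
main theorem.

\begin{theorem}\label{main}
Consider the rigid spacecraft (\ref{model}) on a circular orbit in the magnetic
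equator plane, with the controls (\ref{adm}). Fix the inertia and any $M>0$.
\begin{itemize}
\item[(a)] If $J_1<J_2<J_3$, then
\[
\lim_{H\to\infty}\frac{T(H)}{H\log H}=\frac{2\pi J_2}{9(J_2-J_1)(J_3-J_2)} .
\]
\item[(b)] If exactly two principal moments are equal, there are $c,C>0$,
depending on $\J$ and $M$, such that $cH^2\le T(H)\le CH^2$ for all large $H$.
\item[(c)] If all three principal moments are equal, then $T(H)=\infty$.
\end{itemize}
\end{theorem}

\begin{remark}
The limit in (a) does not contain $M$. By comparison with an inner and an outer
ball, the theorem holds for any bounded set of dipoles with zero in its interior,
such as the box produced by three coils. For an orbit rate $\omega_0$, the limit in
physical units is $2\pi/(9D\omega_0^2)$, with $\log H$ read as
$\log(H/(J_2\omega_0))$.
\end{remark}

\begin{remark}
The spin-up in case (a) cannot be avoided. Suppose that a maneuver from $\bh=H\bn$
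keeps $G\le\Gamma H$, with $\Gamma>1$ fixed. Then $S\le1-s^2/(\Gamma H)^2$. By
(\ref{rate}), the quantity $\Gamma H\,{\rm artanh}(s/(\Gamma H))$ falls by at most
$(\frac92D+o(1))/\log H$ per half orbit while $s\ge H/\log H$. The bound
(\ref{low1}) is therefore multiplied by $\Gamma\,{\rm artanh}(1/\Gamma)>1$. Hence
$\max G/H\to\infty$ for every asymptotically optimal family of maneuvers from
$\bh=H\bn$. On inclined orbits, the benefit of a temporary increase of momentum
was observed in \cite{willis24}.
\end{remark}

\begin{remark}
The lower bound in (a) extends to nearly equatorial orbits. For the dipole field of
\cite{yang16} with inclination $i_m$, a torque with $\bu\cdot\bb=0$ and $|\bu|\le M$
has $|\bu\cdot\bn|\le2M|\sin i_m|$. Adding this contribution to (\ref{rate}) gives,
uniformly in $i_m$,
\[
T(H)\ge(1-o(1))\,H\Big/\Big(2M|\sin i_m|+\frac{9D}{2\pi\log H}\Big).
\]
\end{remark}

\section{Conclusions}

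For a rigid spacecraft that is not inertially spherical, the equatorial
uncontrollability of the linear model becomes a superlinear acquisition time in
the nonlinear model. With coils of fixed strength and large momentum $H$, this time
has order $H^2$ for two equal moments. For three distinct moments it is asymptotic
to an explicit multiple of $H\log H$, and stronger coils do not improve the
constant. These results concern the ideal model with a constant field and no
disturbance other than the gravity gradient. We have not estimated how large $H$
must be for the asymptotic law to be accurate, and we claim no robustness for the
maneuver that attains it.

\end{document}
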